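# How Wide Must a Biased Teacher Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan et al. (2023) showed that an inaccurate teacher can train a good student if its top-$k$ set contains the true label and no wrong label appears there too often. We ask how wide the last layer of such a teacher must be. Filling the top-$k$ set with uniformly random labels takes width linear in $k$, but far less suffices. Consider a teacher over $c$ classes that always lists the true label, gives no hint of which listed label is true, and has ambiguity degree at most $(1+\theta)k/c$. When $k$ divides $c$, its least width is $\min\{\sqrt k,1/\theta\}$ up to a factor $c^{o(1)}$. For $\theta=0$ this holds without divisibility, and for $\theta=0$, $c=2k$ the width is $\Theta(\sqrt k)$. The same bounds govern optimal label-private teachers. We also obtain $\Omega(D^2)$ pairwise independent halfspaces in $\mathbb R^D$, so the known quadratic bound on the statistical query dimension of halfspaces is tight.

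## 1 Introduction

A teacher need not be accurate to be useful. Yuan et al. (2023) measure a soft label through its $k$ largest entries. The *unreliability degree* $\Delta$ is the probability that this set misses the true label. The *ambiguity degree* $\gamma$ bounds the probability that it contains any given wrong label. They then train teachers that are deliberately inaccurate while both indicators stay small. Correlation among the top labels is an obstacle, which they counter by adding $k-1$ random labels to the training target.

The architecture limits what such training can achieve. A softmax layer on $D$ features can only produce top-$k$ sets that a hyperplane cuts from the label embeddings. This raises the following question.

> *How many features does a teacher need to make its wrong labels uncorrelated while concealing the true one?*

Producing every possible top-$k$ set takes about $2k$ features. The ambiguity degree, however, only concerns pairs of labels, and this permits a quadratic saving. Our contributions are as follows.

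- We prove that a teacher that conceals the true label and has $\gamma\le(1+\theta)k/c$ needs width $\Omega(\min\{\sqrt k,1/\theta\})$.
- We construct teachers that match both terms up to lower-order factors. The main tool is that an $N\times N$ Fourier matrix has, up to a small error, the same entrywise phases as a matrix of rank $O(\sqrt N)$.
- We apply the results to private soft labels and to the statistical query (SQ) dimension of halfspaces.

## 2 Related Work

**Soft Labels and Partial Labels.** The ambiguity degree is due to Cour et al. (2011). Liu and Dietterich (2014) proved learnability when $\Delta=0$ and $\gamma<1$. Yuan et al. (2023) transferred these notions to soft labels and allowed $\Delta>0$. The guarantees in these works concern the student and take the teacher's indicators as given.

**The Softmax Bottleneck.** Yang et al. (2018) observed that a narrow last layer restricts a model's outputs. Grivas et al. (2024) realize all label sets of size at most $k$ with $2k+1$ features. Zucchet et al. (2026) show that $2k$ is the threshold for representing all uniform distributions on $k$ labels. Weller et al. (2025) relate realizable top-$k$ sets to sign-rank. In those problems the family of sets is prescribed. Here only its statistics are.

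**Sign-Rank.** Forster (2002) proved that a sign matrix with $N$ orthogonal rows has sign-rank at least $\sqrt N$. Alon et al. (2016) applied this spectral method to sparse regular matrices. It yields our lower bound at $\theta=0$, but applied directly it gives only $\theta^{-1/2}$ where we obtain $\theta^{-1}$. In the other direction, tensor powers of the $4\times4$ Hadamard matrix have orthogonal rows and sign-rank at most $N^{\log_4 3}\approx N^{0.79}$. We know of no earlier construction with exponent $1/2$.

Section 3 presents the bounds and the teachers, and Section 4 gives two applications. The longer proofs are in the appendix.

## 3 Methodology

### 3.1 Preliminary

There are $c$ classes. The true label $y$ is a function of the instance $\boldsymbol x$ and is uniformly distributed. Fix $1\le k\le c/2$ and put $p=k/c$. The letter $C$ denotes absolute constants, and $\mathrm i=\sqrt{-1}$.

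A teacher of **width** $D$ outputs the soft label
$$\boldsymbol d_{\boldsymbol x}^{\,i}\propto\exp\big(\langle u_i,v(\boldsymbol x)\rangle+b_i\big),\qquad u_i,\ v(\boldsymbol x)\in\mathbb R^D .$$
The feature map $v$ is arbitrary and may be randomized. Let $S=\Omega_k(\boldsymbol d_{\boldsymbol x})$ be the top-$k$ set, and assume there is no tie at the cutoff. The two indicators are
$$\Delta=\Pr(y\notin S),\qquad \gamma=\sup_{\boldsymbol x,\ i\ne y}\Pr(i\in S\mid\boldsymbol x).$$
Our lower bound uses only the class averages $\Pr(i\in S\mid y)$. It therefore also covers deterministic networks whose ambiguity is measured class by class.

Wrong labels fill at least $k-1$ places, so $\gamma\ge(k-1)/(c-1)$. Thus the chance level $k/c$ is within $1/c$ of the best possible ambiguity.

Low top-1 accuracy need not conceal anything, since a teacher could always rank the true label second. We use the **recoverable accuracy**
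$$A=\sup_f\Pr\big(f(\boldsymbol d_{\boldsymbol x})=y\big).$$
Guessing inside $S$ shows that $A\ge(1-\Delta)/k$. Call a teacher **maximally biased** if $\Delta=0$ and $A=1/k$. For $0\le\theta<1$, define
$$W(c,k,\theta)=\text{the least width of a maximally biased teacher with }\gamma\le(1+\theta)\frac kc .$$
All these teachers satisfy the condition $\Delta+\gamma<1$ of Yuan et al. Without the requirement on $A$, width is no obstacle.

**Proposition 1.** *Some teacher of width 4 has $\Delta=0$ and $\gamma=(k-1)/(c-1)$.*

*Proof.* Place the labels on a circle. Let $S$ consist of $y$ and a uniformly random run of $k-1$ consecutive labels in the cycle with $y$ removed. This gives the stated indicators, and $S$ is a union of at most two disjoint arcs. An arc is the positive set of a trigonometric polynomial of degree one. Two disjoint arcs are the positive set of the negated product of two such polynomials. Constant terms do not affect ranks, so four features suffice. ∎

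When $k\ll c$, this teacher usually reveals $y$ as the isolated label.

### 3.2 Theoretical Analysis

**Theorem 1 (Main result).** *For all $c\ge2k$ and $0\le\theta<1$,*
$$W(c,k,\theta)\ge\tfrac1{12}\min\{\sqrt k,\ 1/\theta\}.$$
*If $k$ divides $c$, then:*

1. *$W(c,k,0)\le C\sqrt k\log^2c$, and $W(2k,k,0)\le C\sqrt k$;*
2. *for $\theta\ge k^{-1/2}$, $\;W(c,k,\theta)\le\theta^{-1}\exp\big(C(\log c)^{2/3}\log\log 3c\big)$.*

*Hence $W(c,k,\theta)=\min\{\sqrt k,1/\theta\}\cdot c^{o(1)}$, uniformly over $\theta$ and over proper divisors $k$ of $c$.*

Up to lower-order factors, width and excess ambiguity are inversely proportional until the width reaches $\sqrt k$. At that point the excess can be removed entirely. This last regime does not depend on divisibility.

**Theorem 2.** *For all $c\ge2k$,*
$$W(c,k,0)\le\sqrt k\,\exp\big(C\sqrt{\log c\,\log\log3c}\big).$$
*Moreover, some maximally biased teacher of width $C\sqrt c\log c$ has exactly $\gamma=(k-1)/(c-1)$.*

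The proofs rest on two lemmas. A **$\theta$-design** is a distribution $\mu$ on $k$-sets such that
$$\mu(i\in S)=p,\qquad\mu(i,j\in S)\le(1+\theta)p^2\quad(i\ne j).$$
The **sign-rank** of a family of sets is the least $R$ for which there are $u_i,v_S\in\mathbb R^R$ with $\langle u_i,v_S\rangle>0$ for $i\in S$ and $\langle u_i,v_S\rangle<0$ for $i\notin S$. If the labels are split into blocks, the sign-rank is at most the sum of the sign-ranks on the blocks.

**Lemma 1.** *Let $R$ be the least sign-rank of the support of a $\theta$-design. Then $R-2\le W(c,k,\theta)\le R$.*

**Lemma 2.** *Let $m\ge1$, $\lambda\ge1$, $0<\delta\le1$ and $L=\log(30m/\delta)$. Consider a matrix whose entries have the form*
$$E=\cos\big(\operatorname{Im}P(z)+\alpha+\beta\big)-\tau,\qquad |E|\ge\delta .$$
*Here $z\in\mathbb C^m$ has coordinates of modulus at most 1. The complex polynomial $P$ has degree at most two, no constant term, and coefficients of modulus at most $\lambda$. Suppose that:*

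- *$\alpha\in\mathbb R$ depends only on the row;*
- *$\beta\in\mathbb R$ and $\tau\in[-1,1]$ depend only on the column;*
- *one of $P,z$ depends only on the row, and the other only on the column.*

*Then some matrix with the same signs has rank at most $[CL(m^2\lambda+L)]^m$. If $\tau=0$ throughout, the bound improves to $[C(m^2\lambda+L)]^m$.*

The phase $\operatorname{Im}P$ oscillates in $2m$ real variables, so approximating the entries directly would cost rank about $\lambda^{2m}$. Signs are unchanged if each entry is multiplied by $e^{\operatorname{Re}P}$. The oscillating part then comes from the holomorphic function $e^P$, whose power series has only $m$ variables. The remaining part $\tau e^{\operatorname{Re}P}$ does not oscillate and is handled by a Gaussian integral.

For linear $P$, the function $e^P$ is the kernel of Bargmann (1961). The Gaussian integral is the one behind the positive features of Choromanski et al. (2021).

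The lemmas are proved in A.1 and A.2, Theorem 1 in A.3–A.5, and Theorem 2 in A.6.

### 3.3 Customized soft labels

Let $c=kq$. Name the labels $(j,t)$, with group $0\le j<k$ and position $0\le t<q$. We draw phases $\psi_j\in[0,1)$ and take one label from each group:
$$S=\{(j,\lfloor q\psi_j\rfloor):0\le j<k\}.$$
On an instance of class $y$, the teacher draws $S$ conditioned on $y\in S$.

Suppose every $\psi_j$ is at distance at least $\zeta>0$ from the multiples of $1/q$. Then $(j,t)\in S$ exactly when
$$\cos2\pi\Big(\psi_j-\frac{t+1/2}q\Big)-\cos\frac\pi q>0.\tag{1}$$
The left side has absolute value at least $8\zeta^2$, because
$$|\cos a-\cos a'|\ge1-\cos(a-a')\ge2(a-a')^2/\pi^2\qquad(a,a'\in[0,\pi]).\tag{2}$$

We use two kinds of phases.

- **Linear phases.** The $\psi_j$ form a random arithmetic progression, as in the hash family of Dietzfelbinger (1996). This gives $\theta=0$.
- **Bilinear phases.** Each $\psi_j$ is a bilinear form in two complex Gaussian vectors. The forms come from a rank-metric code (Delsarte, 1978). This gives width about $1/\theta$.

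## 4 Adaptations to other learning frameworks

### 4.1 Learning with private soft labels

Yuan et al. motivate additive noise by label privacy. Call a teacher *$\varepsilon$-private* if the laws of its soft label under any two classes have likelihood ratio at most $e^\varepsilon$. Put
$$\Delta_\varepsilon=\frac{c-k}{ke^\varepsilon+c-k},\qquad s_\varepsilon=\frac{1-\Delta_\varepsilon-p}{1-p}.$$

**Corollary 1.** *Let $\varepsilon>0$. Every $\varepsilon$-private teacher has $\Delta\ge\Delta_\varepsilon$. Among those with $\Delta=\Delta_\varepsilon$ and $\gamma\le(1+s_\varepsilon\theta)k/c$, the least width is exactly $W(c,k,\theta)$.*

*Proof.* Given $S$, any two posterior probabilities of labels differ by a factor at most $e^\varepsilon$. Hence $\Delta\ge\Delta_\varepsilon$. Equality forces the posterior to be $(1-\Delta_\varepsilon)/k$ on $S$ and $\Delta_\varepsilon/(c-k)$ off $S$.

Let $\mu$ be the law of $S$. The posterior averages to $1/c$, which forces $\mu(i\in S)=p$ for every $i$. Therefore
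$$\Pr(S\mid y)=\mu(S)\cdot\begin{cases}(1-\Delta_\varepsilon)/p,&y\in S,\\ \Delta_\varepsilon/(1-p),&y\notin S.\end{cases}$$
For $i\ne y$ this gives $\Pr(i\in S\mid y)=p+s_\varepsilon\big(\mu(i,y\in S)-p^2\big)/p$. The bound on $\gamma$ thus makes $\mu$ a $\theta$-design.

Conversely, the displayed rule turns any $\theta$-design into such a private teacher, with one feature vector fixed for each set. By the correspondence in A.1, the same last layers serve both problems. ∎

For uniform $\mu$ this rule is subset selection (Ye and Barg, 2018). Park et al. (2024) replace uniform $\mu$ by a block design to save communication. Corollary 1 determines how much width can be saved.

### 4.2 Learning with statistical queries

The SQ dimension of a class is the largest $N$ such that, under some distribution, $N$ of its members have pairwise correlations at most $1/N$ in absolute value. Sherstov (2008) bounded it by twice the square of the sign-rank. For homogeneous halfspaces in $\mathbb R^D$ this gives $O(D^2)$, while the coordinate halfspaces give the lower bound $D$.

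**Corollary 2.** *Under some finitely supported distribution on $\mathbb R^D$, there are $\Omega(D^2)$ unbiased, pairwise independent homogeneous halfspaces. Hence the SQ dimension of halfspaces over real inputs is $\Theta(D^2)$.*

*Proof.* Take the design of A.4 with $q=2$, realized in dimension $C\sqrt k$. The $k$ signs of $\langle u_{(j,0)},v_S\rangle$ are unbiased and pairwise independent. ∎

The same example attains Forster's $\sqrt N$ bound for $N$ orthogonal rows up to a constant factor.

## 5 Conclusion

A teacher can have optimal indicators at width 4. If it must also conceal the true label, the required width is essentially $\min\{\sqrt k,1/\theta\}$.

These results count only last-layer features. The constructions have large constants and logits with an exponentially large range, and we do not claim that gradient training finds them. The lower-order factors matter when $k$ or $1/\theta$ is very small relative to $c$, and we do not know their true size. The upper bound in the $1/\theta$ regime is proved only when $k$ divides $c$.

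## A Appendix

### A.1 Proof of Lemma 1

Take a maximally biased teacher and let $\mu$ be the law of $S$. The posterior of $y$ given $S$ is supported on $S$. Its largest entry is at least $1/k$ and has mean at most $A=1/k$, so the posterior is uniform on $S$. Thus
$$\Pr(y,S)=\mu(S)\,\mathbb I(y\in S)/k.\tag{3}$$
Since $y$ is uniform, $\mu(i\in S)=p$ for all $i$, and $\Pr(i\in S\mid y=j)=\mu(i,j\in S)/p$. So $\mu$ is a $\theta$-design. For each set in its support, fix one logit vector producing it and subtract a threshold at the cutoff. The resulting matrix has the correct signs and rank at most $D+2$.

Conversely, take a $\theta$-design realized by vectors $u_i,v_S$. On class $y$, draw $S$ from $\mu(\,\cdot\mid y\in S)$ and output the features $v_S$. Then (3) holds and the soft label is a function of $S$. Hence $\Delta=0$, $A=1/k$ and $\gamma\le(1+\theta)p$. ∎

### A.2 Proof of Lemma 2

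We construct functions $F$ (complex) and $G$ (real) of $(P,z)$ such that
$$|F-e^{P(z)}|\le\tfrac\delta3|e^{P(z)}|,\qquad \big|G-|e^{P(z)}|\big|\le\tfrac\delta3|e^{P(z)}|.$$
Then $\operatorname{Re}(e^{\mathrm i\alpha}e^{\mathrm i\beta}F)-\tau G$ differs from $|e^{P(z)}|E$ by at most $\frac{2\delta}3|e^{P(z)}|$. It therefore has the sign of $E$. Its rank is at most $2\operatorname{rank}F+\operatorname{rank}G$, and $G$ is not needed when $\tau=0$.

**The function $F$.** We have $|P(z)|\le\Lambda:=2m^2\lambda$. Put $M=\lceil4\Lambda+L\rceil$ and $F=\sum_{n<M}P(z)^n/n!$. The error is at most
$$\sum_{n\ge M}\frac{\Lambda^n}{n!}\le e^{-M}e^{e\Lambda}\le e^{-L}e^{-\Lambda}\le\tfrac\delta3|e^{P(z)}|.$$
For each $P$, the function $F$ is a polynomial of degree less than $2M$ in each coordinate of $z$. So $\operatorname{rank}F\le(2M)^m$.

**The function $G$.** Identify $z$ with $x\in\mathbb R^d$, where $d=2m$ and $\|x\|_2\le\sqrt m$. Write
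$$\operatorname{Re}P(z)=\tfrac12x^\top Hx+\langle b,x\rangle,$$
with $H$ symmetric, $\|H\|\le\kappa:=2m\lambda$ and $\|b\|_\infty\le\lambda$. Put
$$\Sigma=2I+H/\kappa,\qquad\nu=b/\sqrt\kappa,\qquad w=\sqrt\kappa\,x .$$
Then $I\preceq\Sigma\preceq3I$. Let $\varphi$ be the centered Gaussian density with covariance $\Sigma$. Completing the square gives, for all $t\in\mathbb R^d$,
$$\varphi(t-\nu)\cdot e^{\langle t,w\rangle-\|w\|^2}=|e^{P(z)}|\,\varphi(t-t_0),\qquad t_0=\nu+\Sigma w.\tag{4}$$
The left side is a function of $P$ times a function of $z$. Also $\|t_0\|_\infty\le4\sqrt{\kappa m}$.

Let $h=L^{-1/2}$. Define $G$ as $h^d$ times the sum of (4) over $t\in h\mathbb Z^d$ with $\|t\|_\infty\le4\sqrt{\kappa m}+3\sqrt L$. Its rank is at most the number of terms, which is at most $[CL(m^2\lambda+L)]^m$.

By Poisson summation and $\Sigma\succeq I$, every center $t_1\in\mathbb R^d$ satisfies
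$$\Big|h^d\sum_{t\in h\mathbb Z^d}\varphi(t-t_1)-1\Big|\le\sum_{n\in\mathbb Z^d\setminus0}e^{-2\pi^2L\|n\|^2}\le(1+e^{-L}/2)^d-1\le de^{-L}.$$
In particular, each such lattice sum is at most 2. Completing the square again gives, for each coordinate $l$,
$$h^d\sum_{t\in h\mathbb Z^d}\varphi(t-t_0)\,e^{\pm\sqrt L(t-t_0)_l}\le2e^{3L/2}.$$
Every omitted node has $\|t-t_0\|_\infty>3\sqrt L$. By Markov's inequality, the omitted nodes have total weight at most $4de^{-L}$. The relative error of $G$ is therefore at most $5de^{-L}=\delta/3$. ∎

### A.3 Proof of the lower bound in Theorem 1

We show that the support of a $\theta$-design has sign-rank $R\ge\frac14\min\{\sqrt k,1/\theta\}$. Since $W\ge1$, Lemma 1 then gives $3W\ge W+2\ge R$.

We use the following theorem of Forster (2002). *Given at least $R$ vectors in $\mathbb R^R$, any $R$ of which are linearly independent, there is an invertible linear map after which the normalized vectors satisfy $\operatorname{avg}(vv^\top)=I/R$.*

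By a limit from above, we may take $\theta$ rational. The $\theta$-designs supported in a given family then form a rational polytope, so we may take $\mu$ rational. List the sets with multiplicities so that $\mu$ is uniform on a list of length at least $R$. The sign conditions are strict, so the listed vectors $v_S$ can be perturbed into general position.

Apply Forster's map to these vectors and its inverse transpose to the $u_i$. We obtain unit vectors $u_i$ and a random pair $(S,v)$ with the correct signs, $\|v\|=1$ and $\mathbb E\,vv^\top=I/R$.

Let $M_i=\mathbb I(i\in S)-p$. Then $\mathbb EM_i^2\le p$, and $\mathbb EM_iM_j\le\theta p^2$ for $i\ne j$. For a fixed nonnegative vector $a$, this gives
$$\mathbb E\Big(\sum_ia_iM_i\Big)^2\le\theta p^2\|a\|_1^2+p\|a\|_2^2.$$
Splitting an arbitrary $a\in\mathbb R^c$ into positive and negative parts yields
$$\Big\|\sum_ia_iM_i\Big\|_{L^2}\le\sqrt\theta\,p\|a\|_1+\sqrt{2p}\,\|a\|_2.\tag{5}$$

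Now let $v'$ be an independent copy of $v$. Set $a_i=\langle u_i,v'\rangle$ and $X=p\,\mathbb E\|a\|_1$. We have $\mathbb E\|a\|_2^2=c/R$ and $|a_i|\le1$, so $X\ge k/R$.

The variable $M_i$ has the sign of $\langle u_i,v\rangle$, and $|M_i|\ge p$ because $p\le1/2$. Using the isotropy of $v'$,
$$X\le\mathbb E\sum_iM_i\langle u_i,v\rangle=R\;\mathbb E\Big[\langle v,v'\rangle\sum_ia_iM_i\Big].$$
For fixed $v'$, the $L^2$ norm of $\langle v,v'\rangle$ is $R^{-1/2}$. Apply Cauchy–Schwarz and (5), then average over $v'$:
$$X\le\sqrt R\,\Big(\sqrt\theta\,X+\sqrt{2pc/R}\Big)=\sqrt{R\theta}\,X+\sqrt{2k}.$$
If $R\theta\le1/4$, then $k/R\le X\le2\sqrt{2k}$, so $R\ge\sqrt{k/8}$. Otherwise $R>1/(4\theta)$. ∎

### A.4 Proof of Theorem 1, part 1

Use the notation of Section 3.3 and let $Q=q^{1+\lceil\log_2k\rceil}$. Draw $\xi,\xi_0$ independently and uniformly from $\mathbb Z_Q$, and put
$$\psi_j=\frac{\xi j+\xi_0+1/2}Q\bmod1.$$

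**Independence.** Fix $j\ne j'$. The residue $\xi j+\xi_0$ is uniform and independent of $\xi$. Each prime divides $j'-j$ at most $\log_2k$ times, so $\gcd(j'-j,Q)$ divides $Q/q$. The law of $\xi(j'-j)$ is therefore invariant under adding $Q/q$. It follows that $\lfloor q\psi_j\rfloor$ and $\lfloor q\psi_{j'}\rfloor$ are independent and uniform. Labels in the same group never occur together, so this is a $0$-design.

**Rank.** Let $n=\lceil\sqrt k\rceil$ and write $j=j_1+nj_2$ with $0\le j_1,j_2<n$. Let $f_1,f_2$ be the fractional parts of $\xi/Q$ and $n\xi/Q$. Set
$$z=\frac{j_1+\mathrm ij_2}{2n},\qquad P(z)=4\pi n(f_2+\mathrm if_1)z.\tag{6}$$
Then $\operatorname{Im}P(z)=2\pi(f_1j_1+f_2j_2)\equiv2\pi\xi j/Q\pmod{2\pi}$.

In (1) we may take $\zeta=1/(2Q)$. So Lemma 2 applies with $m=1$, $\lambda=18n$, $\delta=2/Q^2$ and $L=O(\log^2c)$. The sign-rank is $O(L(\sqrt k+L))$, which suffices when $L\le\sqrt k$.

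When $L>\sqrt k$, realize each group separately by $\frac12-(t-\lfloor q\psi_j\rfloor)^2$. This has total rank at most $3k\le3\sqrt kL$.

Finally, if $q=2$ then $\tau=\cos(\pi/2)=0$ and $L=O(\log2k)$. The second bound of Lemma 2 gives $O(\sqrt k)$. ∎

### A.5 Proof of Theorem 1, part 2

Put $s=1+\lceil(\log_2c)^{1/3}\rceil$, $m=s^2$ and $r=m-s$. Consider the $\mathbb F_2$-linear maps $x\mapsto\sum_{l=0}^sa_lx^{2^l}$ on $\mathbb F_{2^m}$. There are $2^{m(s+1)}\ge k$ of them, and each nonzero one has at most $2^s$ roots. We thus obtain $m\times m$ zero–one matrices $B_0,\dots,B_{k-1}$ whose pairwise differences have rank at least $r$ over $\mathbb F_2$, and hence over $\mathbb R$.

Let $g,g'\in\mathbb C^m$ have independent standard normal real and imaginary parts. Let $\xi_0$ be independent and uniform on $[0,1)$. With $\eta=\theta^{-1/(2r)}$, put
$$\psi_j=\xi_0+\eta\operatorname{Im}(g^\top B_jg')\bmod1.$$

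**Near independence.** Fix $j\ne j'$ and let $\sigma_l$ be the nonzero singular values of $B=B_j-B_{j'}$. There are at least $r$ of them. Also $\prod_l\sigma_l^2\ge1$, since up to sign this product is a nonzero coefficient of the characteristic polynomial of the integer matrix $B^\top B$.

By rotation invariance, $\operatorname{Im}(g^\top Bg')$ is distributed as $\sum_l\sigma_l(X_lY_l'+Y_lX_l')$, with independent standard normal variables. A product of two such variables has characteristic function $(1+t^2)^{-1/2}$. Hence, for integers $n\ne0$,
$$\big|\mathbb E\,e^{2\pi\mathrm in(\psi_j-\psi_{j'})}\big|=\prod_l\frac1{1+(2\pi n\eta\sigma_l)^2}\le(2\pi|n|\eta)^{-2r}\le\frac\theta{4\pi^2n^2}.$$
Summing the Fourier series, the density of $\psi_j-\psi_{j'}$ modulo 1 is at most $1+\theta/12$. The phase $\psi_j$ is uniform and independent of this difference. So the joint density of $(\psi_j,\psi_{j'})$ has the same bound.

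**Conditioning.** Put $\rho^2=2\log(16m/\theta)$ and $\zeta=\theta/(16c)$. Condition on the event that all coordinates of $g,g'$ have modulus at most $\rho$ and all $\psi_j$ are at least $\zeta$ from the multiples of $1/q$. This event fails with probability at most $2me^{-\rho^2/2}+2\zeta c=\theta/4$.

The event is invariant under $\xi_0\mapsto\xi_0+1/q$, so each label still has inclusion probability exactly $p$. Each pair has probability at most
$$p^2\,\frac{1+\theta/12}{1-\theta/4}\le(1+\theta)p^2.$$
The conditioned law is therefore a $\theta$-design.

**Rank.** Apply Lemma 2 to (1), with the $2m$ variables $(z,z')=(g,g')/\rho$ and the polynomials $P_j=2\pi\eta\rho^2z^\top B_jz'$. Here $\lambda=2\pi\eta\rho^2$ and $\delta=8\zeta^2$. Since $\theta\ge c^{-1/2}$, the quantities $m,\rho^2,L$ are all $O(\log c)$. The sign-rank is at most
$$\eta^{2m}(C\log c)^{8m}=\theta^{-1}\,\theta^{-1/(s-1)}(C\log c)^{8s^2}.$$
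By the choice of $s$, the last two factors are at most $\exp(C(\log c)^{2/3}\log\log3c)$. ∎

### A.6 Proof of Theorem 2

Let $q$ be 1 or a prime at most $c/k$. Split the labels into groups of size $q$, with at most one smaller leftover group. Give a group $g$ the weight $\pi_g=p|g|\le1$. The weights sum to $k$.

By Srinivasan (2001), *for weights in $[0,1]$ with integer sum $k$, there is a random set of exactly $k$ indices with inclusion probabilities $\pi_g$ and pair inclusion probabilities at most $\pi_g\pi_{g'}$.* Draw such a set of groups. When $q=1$, draw it uniformly. If the leftover group is chosen, keep a uniformly random label from it. As in A.4, this group contributes rank at most 3.

Partition the full groups greedily into blocks whose sizes are primes or 1. By Bertrand's postulate, the $a$-th block has at most $2^{1-a}c/q$ groups. In each block, retain only the number $k'$ of chosen groups and resample as follows, independently of the other blocks.

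**Resampling a block of $n$ groups.** Let $m=1$ if $q=1$. Otherwise let $m$ be the least positive integer with $q^{2m}\ge c/q$. Write each group index $0\le j<n$ with digits $j_1,\dots,j_{2m}$ in base $b=\max\{2,\lceil n^{1/(2m)}\rceil\}$. Then $b^m\le2^m\sqrt n$, and $b\le q$ when $q>1$.

Draw independent uniform variables $\xi\in\{1,\dots,n-1\}$, $\xi_0\in\{0,\dots,n-1\}$ and $\omega_0,\dots,\omega_{2m}\in\mathbb Z_q$. If $n=1$, take $\xi=0$. Keep the label $(j,t)$ when $\Phi(j,t)<k'$, where
$$\Phi(j,t)=\xi j+\xi_0+n\Big(t+\omega_0+\sum_{l=1}^{2m}\omega_lj_l\Big)\bmod nq.$$

Group $j$ keeps one label if $(\xi j+\xi_0)\bmod n<k'$, and none otherwise. Affine permutations of a prime field are 2-transitive. So exactly $k'$ groups are kept, and the inclusion probabilities of groups and of pairs of groups are block averages of the original ones.

Given $\xi,\xi_0$, the kept positions are uniform and pairwise independent. This is trivial for $q=1$. For prime $q$ it holds because distinct groups have distinct digit vectors modulo $q$. We have therefore obtained a $0$-design. For $q=1$, all pair probabilities equal $k(k-1)/(c(c-1))$, so $\gamma=(k-1)/(c-1)$.

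**Rank.** A label is kept exactly when
$$\cos\frac{2\pi\big(\Phi-(k'-1)/2\big)}{nq}-\cos\frac{\pi k'}{nq}>0.$$
By (2), the left side has absolute value at least $2/c^2$. The phase is linear in the digits, apart from a term depending on the label and a term depending on the set.

Pair the digits as in (6). Lemma 2 applies with $m$ variables, $\lambda=18b$ and $L=O(\log c)$, and gives rank at most $[CL(m^2b+L)]^m$ for the block. Summing over the blocks gives
$$O(\sqrt c\log c)\quad\text{if }q=1,\qquad\qquad\sqrt{c/q}\,(C\log c)^{4m}\quad\text{in general}.$$

Finally, put $T=\sqrt{\log c\,\log\log3c}$. If $c/k\le2e^T$, take $q=1$. Otherwise take a prime $q\in(c/(2k),\,c/k]$, so that $c/q<2k$ and $m\le1+(\log c)/T$. In both cases the rank is at most $\sqrt k\,e^{CT}$, and Lemma 1 completes the proof. ∎
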